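\documentclass[a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,bm,enumitem}
\usepackage[margin=1.25in]{geometry}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\bx}{\bm{x}}
\newcommand{\by}{\bm{y}}
\newcommand{\bz}{\bm{z}}
\newcommand{\bs}{\bm{s}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bv}{\bm{v}}
\newcommand{\bw}{\bm{w}}
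\newcommand{\bp}{\bm{p}}
\newcommand{\be}{\bm{e}}
\newcommand{\bg}{\bm{g}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\av}[1]{\langle\!\langle #1\rangle\!\rangle}
\newcommand{\Prob}[1]{\mathbb{P}\left[#1\right]}

\begin{document}
\title{Sharp evaluation complexity of strong criticality in derivative-free optimization: second order with bounds, and all higher orders}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We show that, in two settings, no derivative-free algorithm has a better order of worst-case evaluation complexity than full-space polynomial interpolation.
We consider objectives of $n$ variables with Lipschitz continuous $q$th derivative, and use the strong $q$th-order criticality measure of Cartis, Gould and Toint, with optimality radius at most (and for odd $q$, also at least) a fixed multiple of the tolerance $\epsilon$.
For small $\epsilon$ and $n\geq C\log(1/\epsilon)$, the evaluation complexity is $\Theta(n^2\epsilon^{-3})$ for $q=2$ with nonnegativity constraints, and $\Theta(n^q\epsilon^{-(q+1)})$ for each fixed $q\geq 3$, with or without these constraints.
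The lower bounds apply to all randomized algorithms using exact function values, including all random subspace methods.
If derivatives up to order $j<q$ are available, $n^q$ is replaced by $n^{q-j}$.
For unconstrained problems with $q\geq3$ that vary only in an unknown subspace of dimension $r\geq C\log(1/\epsilon)$, one Gaussian subspace achieves the optimal complexity $\Theta(r^q\epsilon^{-(q+1)})$.
\end{abstract}

\textbf{Keywords:} derivative-free optimization, randomized subspaces, worst case complexity, lower bounds, high-order optimality.

\medskip
\textbf{Mathematics Subject Classification:} 65K05, 90C30, 90C56, 90C60

\section{Introduction}
A model-based derivative-free optimization (DFO) method for an $n$-dimensional problem needs about $n^2/2$ objective evaluations to determine one quadratic model, and order $n^q$ to determine a model of degree $q$.
Cartis \& Roberts \cite{CR23,CR26} avoid this cost by building each model in a random low-dimensional subspace.
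In a recent note \cite{CRnote}, they show that suitably scaled subspaces give first-order optimality $\epsilon$ within $\bigO(n\epsilon^{-2})$ evaluations, as in \cite{SC26}.
Their second-order bound, however, is better than the full-space bound they compare with only for problems of low effective rank.
This raises a basic question: beyond first order, when can randomization remove the need for a full model?

For unconstrained second-order optimality it can.
Randomized methods with an explicit saddle-escaping mechanism need only $\widetilde{\bigO}(n\epsilon^{-7/2})$ function values \cite{ZG23} or $\widetilde{\bigO}(\epsilon^{-7/2})$ gradients \cite{JNJ18} if the Hessian is bounded and Lipschitz continuous.
For convexly constrained problems and for higher orders, Cartis, Gould \& Toint \cite{CGT18,CGT22} introduced a $q$th-order criticality measure and proved a bound of $\bigO(\epsilon^{-(q+1)})$ iterations.
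Their methods, like the third-order method of \cite{AG16}, use the whole $q$th derivative at every iteration, and to our knowledge it was not known whether this is necessary.

The closest lower bounds for general algorithms concern first-order stationarity.
Carmon et al.~\cite{CDHS20} found the sharp powers of $\epsilon$ when all derivatives are available, and Xia \& Yuan \cite{XY26} proved that $\Omega(n\epsilon^{-2})$ exact function values are needed in high dimension.
For objectives with Lipschitz Hessians, Wu et al.~\cite{Wu26} proved that gradient methods can need order $n^{1/3}$ times as many evaluations as second-order methods.
Hardness results for constrained second-order points \cite{MK87,KPP26} concern computation time, and do not give the dimension dependence of the evaluation complexity.

We show that, among the orders $q\geq2$, the unconstrained second-order problem is the only exception.
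Suppose that the $q$th derivative is Lipschitz continuous, and that either $q=2$ and the variables are constrained to be nonnegative, or $q\geq3$ (with or without these constraints).
For small $\epsilon$ and all $n\geq C\log(1/\epsilon)$, finding an $\epsilon$-critical point of order $q$ takes
\begin{align*}
    \Theta\big(n^{q}\epsilon^{-(q+1)}\big)
\end{align*}
function values (Theorems~\ref{thm_upper} and \ref{thm_lower}).
Criticality is meant in the strong sense of Definition~\ref{def_crit}, where the optimality radius is $\bigO(\epsilon)$, and $\Theta(\epsilon)$ if $q$ is odd.
The upper bound comes from rebuilding a full-space model at every iteration.
Our contribution is the lower bound: a randomized algorithm given a small constant fraction of this budget succeeds, on some problem, with probability exponentially small in $n$.
So no choice of subspaces, scaling or reuse of old models improves the order of the bound.
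The same result gives the gradient complexity, namely $\Theta(n\epsilon^{-3})$ for second-order criticality with bounds and $\Theta(n^2\epsilon^{-4})$ for third-order criticality.
It also shows that random subspaces are optimal for unconstrained problems of low effective rank when $q\geq3$ (Corollary~\ref{cor_rank}).

The proof has two parts.
In Section~\ref{sec_saddle} we build one saddle point which takes $\Omega(n^q)$ evaluations to escape, by hiding its descent direction in the spiked tensor model of \cite{RM14}.
As in \cite{PWB20}, and in \cite{SER18} for adaptive matrix--vector products, we bound the second moment of a truncated likelihood ratio.
Adaptive measurements of such models are also studied in \cite{KW23}, which bounds the number of rounds, and in \cite{TPCA27}, for order three and signals growing polynomially with the dimension.
We need a bound on the total number of measurements at constant signal strength, and obtain it from a recursion between moments.
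In Section~\ref{sec_lower} we place $\Omega(\epsilon^{-(q+1)})$ such saddle points along a hidden path.
Hierarchical constructions that hide a long path in few dimensions appear in \cite{Wu26,ZLS26}; we give a self-contained version into which the saddle points can be inserted.

\paragraph{Notation.}
We write $\|\cdot\|$ for the Euclidean norm of a vector and the induced norm of a matrix or tensor, and $\ip{\cdot}{\cdot}$ and $\|\cdot\|_F$ for the entrywise inner product and its norm.
We set $a_+:=\max(a,0)$.
The positive constants $c$ and $C$ may change from line to line, and never depend on the dimension or on $\epsilon$.

\section{Full-Space Complexity Analysis}
We consider the problem
\begin{align}
    \min_{\bx\in\cF} f(\bx), \qquad \text{where $\cF=\R^n$ or $\cF=\R^n_+$},
\end{align}
and fix integers $q\geq2$ and $0\leq j<q$.
An \emph{evaluation} at $\bx\in\R^n$ returns the exact values of $f$ and its derivatives up to order $j$, so DFO is the case $j=0$.
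An algorithm knows a starting point $\bx_0\in\cF$ and the constants below.
It chooses each evaluation point, and its output, as any measurable function of the previous answers and a random seed.
Only evaluations are counted.

\begin{assumption} \label{ass_smooth}
    The function $f:\R^n\to\R$ is $q$ times differentiable, $\nabla^q f$ is $L$-Lipschitz continuous, and $f(\bx_0)-\inf_{\cF} f\leq D$.
\end{assumption}

The criticality measure of \cite{CGT18} is the largest feasible decrease of the Taylor polynomial within an optimality radius $\delta$,
\begin{align}
    \phi_f^{\delta}(\bx) := \max\Big\{ -\sum_{i=1}^{q}\frac{1}{i!}\nabla^i f(\bx)[\bs]^i \;:\; \|\bs\|\leq\delta,\ \bx+\bs\in\cF \Big\}.
\end{align}

\begin{definition} \label{def_crit}
    Fix $\kappa\in(0,1]$. A point $\bx\in\cF$ is \emph{$\epsilon$-critical} (of order $q$) if $\phi_f^{\delta}(\bx)\leq\epsilon\delta^q/q!$ for some $\delta\in(0,\epsilon/L]$, where we also require $\delta\geq\kappa\epsilon/L$ if $q$ is odd.
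\end{definition}

The Taylor error is at most $L\delta^{q+1}/(q+1)!$, so the restriction $\delta\leq\epsilon/L$ ensures that a global minimizer passes the test at every permitted radius.
The strong conditions in \cite{CGT18,CGT22} also include the analogous tests of orders below $q$, and our lower bound remains valid if these are added.
Our bounds are stated in terms of
\begin{align}
    \cT := D L^q \epsilon^{-(q+1)}.
\end{align}
The upper bound is a standard trust-region argument (cf.~\cite{CGT18}) combined with interpolation.

\begin{theorem} \label{thm_upper}
    Suppose Assumption~\ref{ass_smooth} holds. A deterministic algorithm finds an $\epsilon$-critical point, with $\delta=\epsilon/L$, using at most $\binom{n+q-j}{q-j}(1+2\,q!\,\cT)$ evaluations, all at feasible points.
\end{theorem}
\begin{proof}
    Let $\theta:=\epsilon\delta^q/q!=D/(q!\,\cT)$.
    At the iterate $\bx$, interpolate $\nabla^j f$ by a polynomial of degree $q-j$ at the unisolvent set of points $\bx+h\bm{\alpha}$, where $\bm{\alpha}\in\mathbb{Z}_+^n$ and $\|\bm{\alpha}\|_1\leq q-j$.
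    Interpolation is linear and reproduces the Taylor polynomial, so this estimates $\nabla^i f(\bx)$, for $j<i\leq q$, with error at most $C(n,q)Lh^{q+1-i}$.
    For small $h$, we get a model whose predicted decrease is within $\theta/12$ of the Taylor decrease for all $\|\bs\|\leq\delta$.
    Minimize the model over the feasible steps with $\|\bs\|\leq\delta$.
    If the predicted decrease is at most $11\theta/12$, then $\phi_f^\delta(\bx)\leq\theta$ and we stop.
    Otherwise we take the step.
    The Taylor error is at most $\theta/3$, so $f$ decreases by at least $\theta/2$, and this happens at most $2D/\theta$ times.
\end{proof}

\begin{remark} \label{rem_unconstrained}
    If $q=2$ and $\cF=\R^n$, then $\bx$ is $\epsilon$-critical whenever $\|\nabla f(\bx)\|\leq\epsilon^2/(4L)$ and $\lambda_{\min}(\nabla^2f(\bx))\geq-\epsilon/2$.
    If also $\|\nabla^2 f\|\leq M$ with $M\geq\epsilon$, the randomized method of \cite{ZG23} finds such a point with $\widetilde{\bigO}(n\cT\sqrt{M/\epsilon})$ function values (for $\cT\geq1$).
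    In this case Theorem~\ref{thm_upper} is far from optimal for large $n$.
\end{remark}

\section{Complexity Analysis for a Single Saddle Point} \label{sec_saddle}
Let $\bv$ be a random unit vector in $\R^d$ with distribution $\pi$, and let $W\in(\R^d)^{\otimes q}$ have i.i.d.~$N(0,1)$ entries, independent of $\bv$.
For a constant $\lambda>0$, define
\begin{align}
    Y := \bv^{\otimes q} + \frac{1}{\lambda\sqrt{d}}\,W. \label{eq_spiked}
\end{align}
A \emph{measurement} of $Y$ returns $\ip{A}{Y}$ for a tensor $A$, which may depend on the earlier answers and on a random seed.

\begin{assumption} \label{ass_prior}
    For some $c_0>0$, independent $\bv,\bv'\sim\pi$ satisfy $\E\ip{\bv}{\bv'}^k\leq(8k/d)^{k/2}$ for all even $k$ with $2\leq k\leq c_0d$.
\end{assumption}

\subsection{Adaptive Measurements of a Spiked Tensor}
We first need an estimate for powers of a polynomial.
Its proof is a higher-order Gaussian concentration argument, in the spirit of \cite{AW15}.

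\begin{lemma} \label{lem_power}
    Let $\Pi$ be an orthogonal projection of rank $m\geq1$ on $(\R^d)^{\otimes q}$, and let $p(\bv):=\|\Pi\bv^{\otimes q}\|_F^2$.
    For an integer $1\leq k\leq d$, let $S_k$ be the symmetric tensor with $p(\bv)^k=\ip{S_k}{\bv^{\otimes 2qk}}$ for all $\bv\in\R^d$. Then, with $C$ depending only on $q$,
    \begin{align}
        \|S_k\|_F^{1/k} \leq C\,(d/k)^{q/2}\Big(\sqrt{m/d^q}+\sqrt{k/d}\Big).
    \end{align}
\end{lemma}
\begin{proof}
    Extend $p$ to $\mathbb{C}^d$ as a polynomial, and let $\bg$ be a standard complex Gaussian vector.
    The monomials in $\bg$ are orthogonal with $\E|\bg^{\bm{\alpha}}|^2=\bm{\alpha}!$, so every real symmetric tensor $S$ of order $i$ satisfies
    \begin{align}
        \E|\ip{S}{\bg^{\otimes i}}|^2 = i!\,\|S\|_F^2. \label{eq_fock}
    \end{align}
    The tensor $S_1$ is the symmetrization of $\Pi$, so $\|S_1\|_F^2\leq m$.
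    Applying \eqref{eq_fock} to each entry of $\nabla^ip$ gives $\E\|\nabla^i p(\bg)\|_F^2\leq Cm$ for $0\leq i\leq q$.
    By Markov's inequality, for large enough $C$ the set
    \begin{align*}
        \mathcal{A}:=\{\bg : \|\bg\|\leq C\sqrt{d},\ \|\nabla^ip(\bg)\|_F\leq C\sqrt{m} \text{ for } 0\leq i\leq q\}
    \end{align*}
    has probability at least $1/2$.
    By the Gaussian isoperimetric inequality, $\xi:=\operatorname{dist}(\bg,\mathcal{A})$ satisfies $\Prob{\xi>u}\leq e^{-u^2}$, and so $(\E\xi^i)^{1/i}\leq C\sqrt{i}$ for all $i\geq1$.
    Since $\Pi$ is a contraction, $\|\nabla^{q+1}p(\bg)\|\leq C\|\bg\|^{q-1}$ on $\mathbb{C}^d$.
    A Taylor expansion about the nearest point of $\mathcal{A}$ gives
    \begin{align*}
        |p(\bg)| \leq C\sqrt{m}\,(1+\xi)^q + C\xi^{q+1}(\sqrt{d}+\xi)^{q-1},
    \end{align*}
    and hence $(\E|p(\bg)|^{2k})^{1/(2k)}\leq C(\sqrt{m}\,k^{q/2}+k^{(q+1)/2}d^{(q-1)/2})$.
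    By \eqref{eq_fock}, the left-hand side equals $((2qk)!)^{1/(2k)}\|S_k\|_F^{1/k}$, which is at least $k^q\|S_k\|_F^{1/k}$.
\end{proof}

The next result says that a constant fraction of $Y$ must be measured before the measurements become correlated with the spike.

\begin{theorem} \label{thm_spike}
    Fix $q\geq2$ and $c_0,\lambda,\eta_0>0$, with $\lambda\leq1/20$ if $q=2$. There is $c>0$, depending only on these constants, for which the following holds.
    Suppose $d\geq1/c$ and Assumption~\ref{ass_prior} holds.
    If $\Pi$ is the orthogonal projection onto the span of $m\leq cd^q$ adaptively chosen measurement tensors, then
    \begin{align}
        \Prob{\|\Pi\bv^{\otimes q}\|_F^2>\eta_0}\leq e^{-cd}.
    \end{align}
\end{theorem}
\begin{proof}
    Choose $\eta\in(0,\eta_0]$ such that
    \begin{align}
        2q\lambda^2\eta\leq c_0 \qquad\text{and}\qquad e\lambda^2(32q)^{q/2}(\lambda^2\eta)^{q/2-1}\leq\tfrac12. \label{eq_eta}
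    \end{align}
    For $q\geq3$ both hold if $\eta$ is small. For $q=2$ the second condition is $64e\lambda^2\leq1/2$, which holds by assumption.

    By conditioning on the seed, we may take the procedure to be deterministic.
    By Gram--Schmidt, and replacing any redundant measurement by a new one, we may assume that its tensors $A_1,\ldots,A_m$ are orthonormal.
    Let $\Pi_t$ project onto the span of $A_1,\ldots,A_t$, and set $\mu:=\lambda\sqrt{d}$ and $y_t:=\mu\ip{A_t}{Y}$.
    Given $\bv$ and $y_1,\ldots,y_{t-1}$, we have $y_t\sim N(\mu\ip{A_t}{\bv^{\otimes q}},1)$.

    \emph{Step 1: a stopped likelihood ratio.}
    Let $\E_0$ denote expectation when the answers $y_t$ are instead i.i.d.~$N(0,1)$. Define
    \begin{align*}
        \alpha_t(\bv):=\mu\ip{A_t}{\bv^{\otimes q}}\,\mathbf{1}\{\|\Pi_t\bv^{\otimes q}\|_F^2\leq\eta\}, \qquad
        \Lambda_{\bv}:=\exp\sum_{t=1}^m\big(\alpha_t(\bv)y_t-\tfrac12\alpha_t(\bv)^2\big).
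    \end{align*}
    For fixed $\bv$, both $\alpha_t(\bv)$ and its indicator are determined by $y_1,\ldots,y_{t-1}$.
    So $\Lambda_{\bv}$ is the density of a process which has the true law until the indicator first vanishes.
    With $p(\bv):=\|\Pi_m\bv^{\otimes q}\|_F^2$, this gives
    \begin{align}
        \Prob{p(\bv)>\eta} = \E_0\int\Lambda_{\bv}\,\mathbf{1}\{p(\bv)>\eta\}\,d\pi(\bv). \label{eq_change}
    \end{align}

    \emph{Step 2: three facts about pairs of spikes.}
    Write
    \begin{align*}
        \av{X}:=\E_0\iint X\Lambda_{\bv}\Lambda_{\bv'}\,d\pi(\bv)\,d\pi(\bv'), \qquad R:=\ip{\bv}{\bv'}, \qquad Z:=\sum_{t=1}^m\alpha_t(\bv)\alpha_t(\bv'),
    \end{align*}
    and let $M_i:=\av{R^{qi}}$ for even $i\geq2$.
    First, $\Lambda_{\bv}\Lambda_{\bv'}e^{-Z}$ is the density of the process with conditional means $\alpha_t(\bv)+\alpha_t(\bv')$, so it has mean one under $\E_0$. Hence
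    \begin{align}
        \av{R^{qi}\,\mathbf{1}\{Z\leq i\}} \leq e^i\,\E R^{qi}. \label{eq_fact1}
    \end{align}
    Second, $Z=\mu^2\ip{\Pi_t\bv^{\otimes q}}{\Pi_t\bv'^{\otimes q}}$, where $t$ is the last index at which both indicators equal one (and $Z=0$ if there is none). In particular $|Z|\leq\mu^2\eta$.
    Third, for fixed answers and any fixed $t$,
    \begin{align*}
        \iint\ip{\Pi_t\bv^{\otimes q}}{\Pi_t\bv'^{\otimes q}}^{i}\Lambda_{\bv}\Lambda_{\bv'}\,d\pi\,d\pi
        = \Big\|\Pi_t^{\otimes i}\int\bv^{\otimes qi}\Lambda_{\bv}\,d\pi\Big\|_F^2
        \leq \iint R^{qi}\Lambda_{\bv}\Lambda_{\bv'}\,d\pi\,d\pi.
    \end{align*}
    Summing over $t$, we get for even $i$ that
    \begin{align}
        \av{Z^i}\leq m\mu^{2i}M_i. \label{eq_fact3}
    \end{align}

    \emph{Step 3: a recursion between moments.}
    Let $\bar M_i:=e^i(8qi/d)^{qi/2}$. We claim that
    \begin{align}
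        M_i\leq2\bar M_i \qquad\text{for all even $i$ with } \log_2(2\sqrt{m})\leq i\leq2\mu^2\eta. \label{eq_moments}
    \end{align}
    In this range $qi\leq c_0d$ by \eqref{eq_eta}, so the right-hand side of \eqref{eq_fact1} is at most $\bar M_i$.
    If $i\geq\mu^2\eta$ then $Z\leq i$ always, and the claim follows.
    For $i<\mu^2\eta$ we use downward induction.
    By Cauchy--Schwarz, \eqref{eq_fact3} and the claim for $2i$,
    \begin{align*}
        \av{R^{qi}\,\mathbf{1}\{Z>i\}} \leq i^{-i}\av{R^{qi}Z^i} \leq \sqrt{m}\,\Big(\frac{\mu^2}{i}\Big)^iM_{2i}
        \leq 2\sqrt{m}\,\Big[e\lambda^2(32q)^{q/2}\Big(\frac{i}{d}\Big)^{q/2-1}\Big]^i\bar M_i.
    \end{align*}
    Since $i/d<\lambda^2\eta$, the bracket is at most $1/2$ by \eqref{eq_eta}, so the right-hand side is at most $\bar M_i$. Adding \eqref{eq_fact1} proves \eqref{eq_moments}.

    \emph{Step 4: conclusion.}
    Let $k:=\lfloor c'd\rfloor$ for a constant $0<c'\leq\min(1,\lambda^2\eta)$. For large $d$, \eqref{eq_moments} applies to $i=2k$.
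    By \eqref{eq_change}, Cauchy--Schwarz and Lemma~\ref{lem_power},
    \begin{align*}
        \Prob{p(\bv)>\eta} &\leq \eta^{-k}\,\E_0\Big\langle S_k,\int\bv^{\otimes2qk}\Lambda_{\bv}\,d\pi\Big\rangle
        \leq \eta^{-k}\,\big(\sup\|S_k\|_F\big)\sqrt{M_{2k}} \\
        &\leq \sqrt2\,\Big[\frac{C}{\eta}\Big(\sqrt{m/d^q}+\sqrt{k/d}\Big)\Big]^k,
    \end{align*}
    where $C$ depends only on $q$. The bracket is at most $1/2$ if $c'$ and $c$ are small enough, and the result follows after decreasing $c$.
\end{proof}

The restriction on $\lambda$ for $q=2$ cannot be removed, since for large $\lambda$ the power method finds $\bv$ with $\bigO(d\log d)$ measurements.
So for $q=2$ the noise in \eqref{eq_spiked} has to be larger in norm than the spike.
We will use the bound constraints to stop this noise from creating descent directions of its own.

\subsection{Saddle Point Construction}
Fix a smooth nondecreasing $\psi:\R\to[0,1]$ which is zero on $(-\infty,4^{-q}]$ and one on $[2^{-q},\infty)$.
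Let $\cW:=\R^d_+$ if $q=2$, and $\cW:=\R^d$ otherwise.
We now turn $Y$ into a homogeneous polynomial $H$ which can be increased from any point that is not yet well aligned with $\bv$.

\begin{lemma} \label{lem_saddle}
    There are $c_1,C_1>0$ and an integer $d_0$, depending only on $q$, such that for each $\delta_1\in(0,1]$ we can choose constants $\lambda$ and $c_0$ as in Theorem~\ref{thm_spike} with the following property.
    For each large multiple $d$ of $d_0$, there are a distribution $\pi$ satisfying Assumption~\ref{ass_prior} and a nonrandom homogeneous polynomial $H^{\circ}$ of degree $q$ such that, with probability at least $1-e^{-cd}$,
    \begin{align}
        H(\bw):=\ip{Y}{\bw^{\otimes q}}-H^{\circ}(\bw)
    \end{align}
    satisfies:
    \begin{enumerate}[label=(\alph*)]
        \item $\|\nabla^qH\|\leq C_1$; and
        \item if $\bw\in\cW$, $\|\bw\|\leq2$, $\ip{\bv}{\bw}^q\leq2^{-q}$ and $\delta\in(0,1]$, with $\delta\geq\delta_1$ for odd $q$, then some $\bw'\in\cW$ has
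        \begin{gather*}
            \|\bw'-\bw\|\leq\delta, \qquad \|\bw'\|\leq\max(\|\bw\|,1), \\
            \psi(\ip{\bv}{\bw'}^q)\geq\psi(\ip{\bv}{\bw}^q), \qquad H(\bw')\geq H(\bw)+c_1\delta^q.
        \end{gather*}
    \end{enumerate}
\end{lemma}
\begin{proof}
    Let $G$ be the symmetrization of $W/(\lambda\sqrt{d})$.
    A union bound over a net of the sphere gives $\|G\|\leq C/\lambda$ with probability at least $1-e^{-d}$.
    We always take $\lambda\geq1/20$, so (a) will follow from the choices of $H^\circ$ below.
    For $q\geq3$, let $\pi$ be uniform on the sphere. This satisfies Assumption~\ref{ass_prior}, since $\E\ip{\bv}{\bv'}^k\leq(k-1)!!\,d^{-k/2}$ for even $k$.
    Write $a:=\ip{\bv}{\bw}\leq1/2$ and $r:=\|\bw\|$.

    \emph{Odd $q$.}
    Take $H^\circ=0$ and $\bw':=\bw+\frac{\delta}{3}(\bv-\bw)$.
    Then $a$ increases by at least $\delta/6$, so $a^q$ increases by at least $2(\delta/12)^q$.
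    The noise changes by at most $2^{q+1}\|G\|$, which is at most $(\delta_1/12)^q$ if $\lambda$ is large. This gives (b).

    \emph{Even $q$.}
    Let $\gamma:=2^{-q-1}$. We will find a unit vector $\bar\bv\in\cW$ with $\ip{\bv}{\bar\bv}\geq1/2$ such that
    \begin{align}
        H(\bar\bv)\geq\tfrac12 \qquad\text{and}\qquad \tfrac1q\ip{\nabla H(\bw)}{\bs}\geq\tfrac{\gamma}{4}r^q, \quad\text{where } \bs:=2a_+\bar\bv-\bw, \label{eq_slope}
    \end{align}
    and arrange that $a\geq-1/4$. We first show that this gives (b).
    Choose $c_2\in(0,1/4]$ with $C_1c_2^q\leq2^{-q-2}$.
    If $r\leq c_2\delta$, take $\bw':=\delta\bar\bv/2$. Then $\psi(a^q)=0$ and $H(\bw')-H(\bw)\geq2^{-q-2}\delta^q$.

    If $r>c_2\delta$, take $\bw':=\bw+u\bs$ with $u:=c_3\delta/r$, for a constant $c_3\in(0,c_2]$.
    Then $\bw'$ is a convex combination of $\bw$ and $2a_+\bar\bv$, which has norm at most one, and $\|u\bs\|\leq3ur\leq\delta$.
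    Either $a\geq0$ and $\ip{\bv}{\bw'}\geq a$, or $\psi(a^q)=0$.
    Finally, $u\leq c_3/c_2$, so if this ratio is small then (a) and \eqref{eq_slope} give
    \begin{align*}
        H(\bw')-H(\bw)\geq\tfrac{q\gamma}{4}ur^q-Cu^2r^q\geq\tfrac{q\gamma}{8}ur^q\geq\tfrac{q\gamma}{8}c_3c_2^{q-1}\delta^q.
    \end{align*}

    \emph{Proof of \eqref{eq_slope} for even $q\geq4$.}
    Replacing $\bv$ by $-\bv$ if necessary, assume $a\geq0$. Take $\bar\bv:=\bv$ and $H^\circ(\bw):=\gamma\|\bw\|^q$.
    Considering the cases $a\leq r/2$ and $a>r/2$ separately,
    \begin{align*}
        \tfrac1q\ip{\nabla H(\bw)}{\bs}\geq a^q+\gamma r^{q-2}(r^2-2a^2)-3\|G\|r^q\geq\big(\tfrac{\gamma}{2}-3\|G\|\big)r^q.
    \end{align*}
    Both parts of \eqref{eq_slope} hold once $\lambda$ is so large that $\|G\|\leq\gamma/12$.

    \emph{Proof of \eqref{eq_slope} for $q=2$.}
    Take $\lambda:=1/20$, $\rho:=1/d_0\leq1/2$ and $\be:=(1,\ldots,1)/\sqrt{d}$.
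    For a uniformly random set $J$ of $\rho d$ coordinates, let
    \begin{align*}
        \bar\bv:=\frac{\mathbf{1}_J}{\sqrt{\rho d}}, \qquad \bv:=\frac{\bar\bv-\sqrt\rho\,\be}{\sqrt{1-\rho}}, \qquad H^\circ(\bw):=\tfrac18\|\bw\|^2+\beta\ip{\be}{\bw}^2,
    \end{align*}
    where the absolute constants $\beta$ and $d_0$ are chosen below.

    To check Assumption~\ref{ass_prior}, note that $R:=\ip{\bv}{\bv'}=(|J\cap J'|-\rho^2d)/(\rho(1-\rho)d)$.
    The moment generating function of the hypergeometric variable $|J\cap J'|$ is at most that of a $\operatorname{Binomial}(\rho d,\rho)$ variable \cite[Theorem 4]{Hoe63}.
    Using $e^u-1-u\leq u^2$ for $|u|\leq1$, we get $\E e^{hR}\leq e^{4h^2/d}$ for $|h|\leq\rho d/2$.
    For even $k\leq\rho^2d$, take $h=\sqrt{kd}/2$ in $R^k\leq(k/(eh))^k(e^{hR}+e^{-hR})$.
    This gives $\E R^k\leq2(4k/d)^{k/2}$, so the assumption holds with $c_0=\rho^2$.

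    We next bound the noise on the orthant.
    For fixed unit vectors, $\bx^\top G\bx'$ is Gaussian with mean zero and variance at most $400/d$.
    Taking a $1/4$-net of the unit sphere on each set of $\lceil\omega d\rceil$ coordinates gives $\exp(\bigO(\omega\log(e/\omega)d))$ vectors in total.
    So for a small absolute constant $\omega>0$, with probability at least $1-e^{-cd}$, all $\lceil\omega d\rceil$-sparse vectors satisfy $|\bx^\top G\bx'|\leq\|\bx\|\|\bx'\|/100$.
    Deleting the $\lceil\omega d\rceil$ largest entries of $\bx\geq0$ leaves a vector of norm at most $\|\bx\|_1/\sqrt{\omega d}=\ip{\be}{\bx}/\sqrt\omega$.
    Hence, for an absolute constant $C_2\geq\|G\|/\sqrt\omega$,
    \begin{align}
        |\bx^\top G\bx'|\leq\tfrac{1}{100}\|\bx\|\|\bx'\|+C_2\big(\ip{\be}{\bx}\|\bx'\|+\ip{\be}{\bx'}\|\bx\|\big) \qquad\text{for all } \bx,\bx'\geq0. \label{eq_orthant}
    \end{align}

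    Let $y:=\ip{\be}{\bw}\in[0,r]$ and $\beta:=400C_2^2$.
    Since $\ip{\be}{\bar\bv}=\sqrt\rho$, \eqref{eq_orthant} gives
    \begin{align*}
        |\bw^\top G\bs|\leq\tfrac{3}{100}r^2+4C_2yr+2C_2\sqrt\rho\,r^2\leq\tfrac{4}{100}r^2+\beta y^2+2C_2\sqrt\rho\,r^2.
    \end{align*}
    Also $0\leq\ip{\bar\bv}{\bw}=\sqrt{1-\rho}\,a+\sqrt\rho\,y$, so $a\geq-\sqrt{2\rho}\,r$. Therefore, with $C$ independent of $\rho$,
    \begin{align*}
        \tfrac12\ip{\nabla H(\bw)}{\bs} &= a\big(2a_+\sqrt{1-\rho}-a\big)+\tfrac18\big(r^2-2a_+\ip{\bar\bv}{\bw}\big)+\beta y\big(y-2a_+\sqrt\rho\big)+\bw^\top G\bs \\
        &\geq \tfrac34a_+^2+\big(\tfrac18-\tfrac{4}{100}-C\sqrt\rho\big)r^2,
    \end{align*}
    and similarly $H(\bar\bv)\geq1-\frac18-\frac1{100}-C\sqrt\rho$.
    Taking $d_0$ large gives \eqref{eq_slope} and $a\geq-1/4$.
\end{proof}

\section{Complexity Analysis for General Algorithms} \label{sec_lower}
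We now force an algorithm to escape from many independent saddle points in turn.
The variables are $(\bz,\bw)\in\R^d\times\R^d$.
The first block follows a hidden path.
At certain points of the path, called gates, it can continue only after the second block has found a spike.

\subsection{Path Construction}
Let $K:=100$, $B:=K^2$ and $T:=B^{\bar\ell}$ for an integer $\bar\ell\geq1$.
With independent uniformly random unit vectors $\bu_{\ell,i}\in\R^d$, define
\begin{align}
    \bp_t:=\sum_{\ell=0}^{\bar\ell-1}K^\ell\,\bu_{\ell,\lfloor t/B^\ell\rfloor}, \qquad t=0,\ldots,T-1.
\end{align}
For $t\geq1$, let $\nu(t)$ be the largest $\ell$ such that $B^\ell$ divides $t$.
Go from $\bp_{t-1}$ to $\bp_t$ in $K^{\nu(t)}$ equal steps.
The points reached (excluding $\bp_{t-1}$) are the \emph{nodes of leg $t$}, and leg $0$ has the single node $\bp_0$.
List all the nodes in order as $\bz_0,\ldots,\bz_S$.

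For $0\leq\ell\leq\bar\ell$, let $I_\ell$ consist of $0$ and all $s$ such that $\bz_s$ is the $k$th node of its leg for a multiple $k$ of $K^\ell$.
Thus $\{0,\ldots,S\}=I_0\supset I_1\supset\cdots\supset I_{\bar\ell}=\{0\}$, and leg $t$ meets $I_\ell$ only if $B^\ell$ divides $t$.
The legs strictly between two consecutive multiples of $B^\ell$ contain at most $\sum_{i<\ell}K^iB^{\ell-i}\leq2B^\ell$ nodes. In particular, $S\leq2T$.

The vector $\bu_t^*:=\bu_{\nu(t),t/B^{\nu(t)}}$ does not appear in $\bp_0,\ldots,\bp_{t-1}$, and this makes leg $t$ hard to guess.

\begin{lemma} \label{lem_hidden}
    Let $s\in I_\ell$, with $\bz_s$ on leg $t\geq1$. If $\bz$ is a function of the other vectors $\bu_{\ell',i}$ and of independent randomness, then $\Prob{\|\bz-\bz_s\|\leq0.95K^\ell}\leq e^{-d/21}$.
\end{lemma}
\begin{proof}
    The coefficient of $\bu_t^*$ in $\bz_s$ is some $k\geq K^\ell$.
    Given everything except $\bu_t^*$, the event therefore implies $\|\by-\bu_t^*\|\leq0.95$ for a fixed $\by$.
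    This requires $\by\neq\bm{0}$ and $\ip{\bu_t^*}{\by}/\|\by\|\geq h:=\sqrt{1-0.95^2}$, and this spherical cap has probability at most $e^{-dh^2/2}$.
\end{proof}

For $t=0,\ldots,T-2$, let $(\bv_t,Y_t,H_t)$ be independent copies of the objects in Lemma~\ref{lem_saddle}, independent of the path.
Let $\cG$ be the event that:
\begin{enumerate}[label=(G\arabic*)]
    \item $1\leq\|\bz_{s+1}-\bz_s\|\leq3/2$ for all $s<S$;
    \item $\|\bz_{s'}-\bz_s\|\geq\min(s'-s,\,0.95K^\ell)$ whenever $s<s'$ and $s'\in I_\ell$; and
    \item every $H_t$ satisfies (a) and (b) of Lemma~\ref{lem_saddle}.
\end{enumerate}
Each step length is within $2/99$ of the distance between two independent uniform unit vectors, so (G1) holds if the inner products of these pairs are all at most $0.08$ in absolute value.
Condition (G2) follows from (G1) for nodes on the same leg, and is covered by Lemma~\ref{lem_hidden} otherwise.
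Hence
\begin{align}
    \Prob{\cG}\geq1-CT^3e^{-cd}. \label{eq_good}
\end{align}

\begin{lemma} \label{lem_cover}
    On $\cG$, for each $s$ and each $1\leq\ell\leq\bar\ell$ there is $s'\in I_\ell$ with $\|\bz_s-\bz_{s'}\|\leq0.78K^\ell$ and $s'\geq s-3B^\ell$.
\end{lemma}
\begin{proof}
    We may assume that $\bz_s$ is the $k$th node of a leg $t\geq1$.
    If $\nu(t)<\ell$, take $\bz_{s'}=\bp_{t'}$ with $t':=B^\ell\lfloor t/B^\ell\rfloor$.
    The sums defining $\bp_{t'}$, $\bp_{t-1}$ and $\bp_t$ agree from index $\ell$ onwards, so $\|\bz_s-\bz_{s'}\|\leq2K^\ell/99$. Also $s-s'\leq2B^\ell$.
    If $\nu(t)\geq\ell$, round $k$ to the nearest multiple of $K^\ell$, which moves the node by at most $K^\ell/2$ steps and a distance of at most $0.75K^\ell$.
    We reach either a node indexed by $I_\ell$, or $\bp_{t-1}$. In the latter case we then apply the first argument, since $\nu(t-1)=0$.
\end{proof}

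\subsection{Objective Construction}
The objective is a smoothed minimum of convex wells around the nodes.
Fix a convex nondecreasing $b:\R\to[0,\infty]$ which is zero on $(-\infty,0.8]$, smooth on $(-\infty,0.9)$, tends to $\infty$ at $0.9$, and is infinite on $[0.9,\infty)$.
For $s\in I_\ell$, define a \emph{term of level $\ell$} by
\begin{align}
    g_{\ell,s}(\bz):=B^\ell-6s+\|\bz-\by_{\ell,s}\|^2+B^\ell\,b\big(\|\bz-\bz_s\|/K^\ell\big).
\end{align}
Its minimizer is $\by_{\ell,s}:=(\bz_s+\bz_{s+1})/2$ if $\ell=0$ and $s<S$, and $\by_{\ell,s}:=\bz_s$ otherwise.
In the \emph{root} term $g_{\bar\ell,0}$ we omit $b$, so the root is finite everywhere.

Fix a smooth radial $\chi:\R^d\to[0,1]$, with profile independent of $d$, which is one for $\|\bw\|\leq2$ and zero for $\|\bw\|\geq3$.
At each \emph{gate} $\bz_s=\bp_t$, for $t\leq T-2$, we replace $g_{0,s}$ by two terms of level $0$:
\begin{align}
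    \text{door $t$:}&\qquad g_{0,s}(\bz)+6-6\,\psi\big(\chi(\bw)\ip{\bv_t}{\bw}^q\big), \\
    \text{trap $t$:}&\qquad 1-6s+\|\bz-\bz_s\|^2+b(\|\bz-\bz_s\|)+3-\frac{\chi(\bw)H_t(\bw)}{3^qC_1}.
\end{align}
On $\cG$, the last fraction lies in $[-1,1]$.
Index all the terms by $i$, and let $g_i$ have level $\ell_i$ and minimizer $\by_i$ in $\bz$.
For a constant $\tau\in(0,1/2]$ to be chosen, let $F(\bz,\bw)$ be the unique solution of
\begin{align}
    \sum_i\left(\frac{F-g_i(\bz,\bw)}{\tau B^{\ell_i}}\right)_+^{q+2}=1. \label{eq_softmin}
\end{align}
The left-hand side is $C^{q+1}$ in $(F,\bz,\bw)$, and its derivative in $F$ is positive at the solution. So $F$ is $C^{q+1}$, and
\begin{align}
    \min_i g_i<F\leq\min_i\,(g_i+\tau B^{\ell_i}). \label{eq_sandwich}
\end{align}
We call a term \emph{active} if $g_i<F$. Deleting inactive terms does not change $F$.
Differentiating \eqref{eq_softmin} twice gives weights $\omega_i=\partial F/\partial g_i\geq0$, which sum to one and vanish on the inactive terms, with
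\begin{align}
    \nabla F=\sum_i\omega_i\nabla g_i, \qquad
    \nabla^2F=\sum_i\omega_i\Big[\nabla^2g_i-\frac{q+1}{F-g_i}(\nabla g_i-\nabla F)(\nabla g_i-\nabla F)^\top\Big], \label{eq_derivs}
\end{align}
where the sums are over the active terms.
Moreover, $F$ is a concave function of the finite values $g_i$, because the left-hand side of \eqref{eq_softmin} is jointly convex in $F$ and these values, and nondecreasing in $F$.

On $\cG$, \eqref{eq_derivs} gives $\|\nabla_{\bw}F\|\leq C_3$ for a constant depending only on $q$.
Fix a smooth nondecreasing $P:\R\to\R$ which is zero on $(-\infty,1]$ and has slope $C_3+1$ on $[3/2,\infty)$.
Our objective is
\begin{align}
    f(\bz,\bw):=F(\bz,\bw)+P(\|\bw\|). \label{eq_objective}
\end{align}

\begin{lemma} \label{lem_regular}
    On $\cG$, the following hold.
    \begin{enumerate}[label=(\alph*)]
        \item At each point at most $N_0$ terms are active, and each has $\|\nabla^2g_i\|\leq C_4$. Here $N_0$ and $C_4$ depend only on $q$.
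        \item $\|\nabla^kf\|\leq L_0$ everywhere for $2\leq k\leq q+1$, where $L_0$ depends only on $q$ and $\tau$.
        \item $f(\bm{0},\bm{0})-\inf f\leq14T$.
    \end{enumerate}
\end{lemma}
\begin{proof}
    Each term of level $\ell$ at node $s$ is at least $B^\ell-6s$.
    Conversely, \eqref{eq_sandwich} and (G1) give
    \begin{align}
        F<7B^\ell-6s \qquad\text{whenever $s\in I_\ell$ and $\|\bz-\bz_s\|\leq0.8K^\ell$}, \label{eq_core}
    \end{align}
    where for $\ell=0$ at a gate we use the trap.
    Suppose a term of level $\ell<\bar\ell$ at node $s$ is active, so that $\|\bz-\bz_s\|<0.9K^\ell$.
    Then \eqref{eq_core} applies to the node given by Lemma~\ref{lem_cover} at level $\ell+1$, and we get
    \begin{align}
        B^\ell<F+6s<25B^{\ell+1}. \label{eq_window}
    \end{align}
    The first inequality also holds if the root is active.

    Suppose that a term of level $\ell'\geq\ell+2$ at node $s'$ is active at the same point.
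    Then $6(s'-s)>B^{\ell'}-25B^{\ell+1}$, so $s'-s\geq K^{\ell'}$, and this term is not the root.
    Now (G2) gives $\|\bz_{s'}-\bz_s\|\geq0.95K^{\ell'}>0.9(K^{\ell'}+K^\ell)$, which is impossible as both terms are finite.
    So the active terms belong to at most two consecutive levels.

    By \eqref{eq_window}, the active nodes of a level $\ell<\bar\ell$ have indices in an interval of length $5B^{\ell+1}$.
    This interval meets at most $5B+1$ legs whose number is divisible by $B^\ell$.
    By (G1), each such leg has at most two nodes of $I_\ell$ within $0.9K^\ell$ of $\bz$. This bounds the number of active terms.
    Also, \eqref{eq_window} shows that $b\leq25B$ in an active term, so the argument of $b$ is bounded away from $0.9$. Hence
    \begin{align}
        \|\nabla^kg_i\|\leq CK^{(2-k)\ell_i}, \qquad 1\leq k\leq q+1, \label{eq_termbounds}
    \end{align}
    for each active term other than the root, with $C$ depending only on $q$.
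    For the root, \eqref{eq_termbounds} always holds for $k\geq2$. It holds for $k=1$ whenever another term is finite, since then $\|\bz-\bz_0\|\leq K^{\bar\ell}$ by Lemma~\ref{lem_cover}. This proves (a).

    Inactive terms contribute nothing to the derivatives of \eqref{eq_softmin} of order at most $q+1$.
    So if only the root is active, $F$ has the same derivatives as the root.
    Otherwise, let $\ell$ be the lowest active level, and measure the variables in units of $K^\ell$ and the values in units of $B^\ell$.
    In these units, by (a) and \eqref{eq_termbounds}, the derivatives of the left-hand side of \eqref{eq_softmin} of order at most $q+1$ are bounded by a constant.
    Its derivative in $F$ is at least $(q+2)/(\tau B)$, since the active ratios in \eqref{eq_softmin} lie in $(0,1]$.
    Implicit differentiation gives $\|\nabla^kF\|\leq CK^{(2-k)\ell}$ in the original units, and (b) follows.

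    For (c), the root gives $f(\bm{0},\bm{0})\leq T+\|\bp_0\|^2+\tau T\leq2T$, while $f\geq-6S\geq-12T$.
\end{proof}

In the unconstrained case the feasible set is $\R^d\times\R^d$.
In the constrained case it is the translated orthant $[-3K^{\bar\ell},\infty)^d\times\R^d_+$ if $q=2$, and $[-3K^{\bar\ell},\infty)^d\times[-2,\infty)^d$ if $q\geq3$.
We now show that there are no approximately critical points away from the end of the path.

\begin{lemma} \label{lem_descent}
    There are $\tau,c_*>0$ and $\delta_0\in(0,1/2]$, depending only on $q$, such that the following holds on $\cG$.
    Let $\delta\in(0,\delta_0]$, with $\delta\geq\delta_1$ for odd $q$.
    From every feasible $(\bz,\bw)$ with $\|\bz-\bz_S\|>0.9$, some feasible step of length at most $\delta$ decreases $f$ by at least $c_*\delta^q$.
\end{lemma}
\begin{proof}
    If $\|\bw\|>2$, moving $\bw$ a distance $\delta$ towards zero decreases $f$ by at least $\delta$, by the choice of $P$.
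    If $\|\bz\|>2K^{\bar\ell}$, only the root is finite nearby, and the same holds on moving $\bz$ towards $\bz_0$.
    So assume $\|\bw\|\leq2$ and $\|\bz\|\leq2K^{\bar\ell}$, in which case every step of length $\delta$ in $\bz$ is feasible.
    Choose an active term $i$ with $\omega_i\geq1/N_0$.

    \emph{Case 1: $\|\bz-\by_i\|>K^{\ell_i}/200$.}
    Strong convexity of $g_i$ in $\bz$ gives $\|\nabla_{\bz}g_i\|\geq K^{\ell_i}/100$.
    If $\|\nabla_{\bz}F\|\geq1/200$, a gradient step in $\bz$ decreases $f$ by at least $\delta/200-L_0\delta^2$.
    Otherwise $\|\nabla_{\bz}g_i-\nabla_{\bz}F\|\geq K^{\ell_i}/200$. Since $F-g_i\leq\tau K^{2\ell_i}$, \eqref{eq_derivs} gives
    \begin{align*}
        \lambda_{\min}(\nabla_{\bz}^2F)\leq C_4-\frac{1}{200^2N_0\tau}.
    \end{align*}
    We fix $\tau$ so that this is at most $-1$, which also fixes $L_0$.
    A step along the corresponding eigenvector, with the appropriate sign, decreases $f$ by at least $\delta^2/2-L_0\delta^3$.
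    Both decreases are at least $\delta^q/400$ if $\delta_0$ is small.

    \emph{Case 2: $\|\bz-\by_i\|\leq K^{\ell_i}/200$.}
    Let $s$ be the node of term $i$.
    If $\ell_i\geq1$, then \eqref{eq_core} at level $\ell_i-1$ gives $F<7B^{\ell_i-1}-6s<g_i$, which is impossible for an active term.
    So $\ell_i=0$, and $s<S$ by assumption.
    If term $i$ is not a trap, then $\|\bz-\bz_{s+1}\|\leq0.8$, and \eqref{eq_core} gives $F<7-6(s+1)\leq g_i$, which is also impossible.

    So term $i$ is trap $t$ for some $t$, and $\|\bz-\bp_t\|\leq1/200$.
    By (G2), trap $t$ and door $t$ are the only terms of level $0$ that are finite at $\bz$, so no other finite term depends on $\bw$.
    If $\ip{\bv_t}{\bw}^q\geq2^{-q}$, the door would give $F\leq1-6s+0.755^2+\tau<3-6s\leq g_i$.
    Hence $\ip{\bv_t}{\bw}^q<2^{-q}$, and we may take $\bw'$ from Lemma~\ref{lem_saddle}(b).
    This point is feasible and $\chi(\bw')=\chi(\bw)=1$.
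    Moving to it increases neither $P$ nor the door, and decreases the trap by at least $c_1\delta^q/(3^qC_1)$.
    By concavity of $F$ in the values of the terms, $f$ decreases by at least $c_1\delta^q/(3^qC_1N_0)$.
\end{proof}

\subsection{Evaluation Complexity}
We can now prove our main result, which matches Theorem~\ref{thm_upper} up to a constant factor.

\begin{theorem} \label{thm_lower}
    Suppose that either $q=2$ and $\cF=\R^n_+$, or $q\geq3$ and $\cF\in\{\R^n,\R^n_+\}$, and let $0\leq j<q$.
    There are $c,C>0$, depending only on $q$ and (for odd $q$) on $\kappa$, such that the following holds whenever $\cT\geq C$ and $n\geq C\log\cT$.
    For every randomized algorithm that makes at most
    \begin{align}
        c\,n^{q-j}\,\cT = c\,n^{q-j}DL^q\epsilon^{-(q+1)}
    \end{align}
    evaluations, at feasible or infeasible points, there are $f$ and $\bx_0$ satisfying Assumption~\ref{ass_smooth} for which the output is $\epsilon$-critical with probability at most $e^{-cn}$.
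    This $f$ also satisfies $\|\nabla^kf\|\leq CL(\epsilon/L)^{q+1-k}$ for $2\leq k\leq q$.
\end{theorem}
\begin{proof}
    Decrease $\delta_0$ so that $\delta_0\leq c_*/(2L_0)$, and then set $\delta_1:=\kappa\delta_0$ for odd $q$ (for even $q$, $\delta_1$ plays no role).
    This is consistent, as $c_*$, $L_0$ and $\delta_0$ do not depend on $\delta_1$.
    Let $d$ be the largest multiple of $d_0$ with $2d\leq n$, and let the function $f$ in \eqref{eq_objective} ignore the other $n-2d$ variables.

    \emph{Step 1: rescaling.}
    With $\sigma:=\epsilon/(L\delta_0)$, we give the algorithm the objective
    \begin{align*}
        \tilde f(\bx):=\frac{L\sigma^{q+1}}{L_0}\,f\Big(\frac{\bx-\bx_0}{\sigma}\Big),
    \end{align*}
    where the nonrandom point $\bx_0\in\cF$ is chosen so that $\cF$ corresponds to the feasible set of Lemma~\ref{lem_descent}.
    Let $T$ be the largest power of $B$ with $14T\leq L_0\delta_0^{q+1}\cT$. Then $T\geq B$ and $T=\Theta(\cT)$, because $\cT\geq C$.
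    On $\cG$, Lemma~\ref{lem_regular} shows that $\tilde f$ satisfies Assumption~\ref{ass_smooth} and the stated derivative bounds.

    For the points and radii of Lemma~\ref{lem_descent}, Taylor's theorem gives $\phi_f^\delta\geq c_*\delta^q-L_0\delta^{q+1}\geq L_0\delta_0\delta^q$, and so $\phi_{\tilde f}^{\sigma\delta}\geq\epsilon(\sigma\delta)^q$.
    The radii $\sigma\delta$ are exactly those permitted in Definition~\ref{def_crit}.
    So, on $\cG$, every $\epsilon$-critical point of $\tilde f$ corresponds to a point with $\|\bz-\bz_S\|\leq0.9$.
    We now work with $f$, and treat the output as one more evaluation. Let $N$ be the resulting budget.

    \emph{Step 2: a simulated run.}
    For $t\leq T-2$, define $f_t^+$ in the same way as $f$, but using only the terms on legs $0,\ldots,t$. Define $f_t$ by also deleting door $t$.
    The function $f_t$ is determined by $\bp_0,\ldots,\bp_t$, the pairs $(\bv_{t'},Y_{t'})$ with $t'<t$, and the polynomial $\ip{Y_t}{\bw^{\otimes q}}$.

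    We run the algorithm (extended arbitrarily to all sequences of answers) in stages, starting from stage $0$.
    In stage $t$, an evaluation at $(\bz,\bw)$ is answered using $f_t$ if $\chi(\bw)\ip{\bv_t}{\bw}^q<4^{-q}$.
    Otherwise it is answered using $f_t^+$, and stage $t$ ends.
    The simulation stops if stage $T-2$ ends.
    We do not condition on $\cG$ in this run.
    Let $c'$ be the constant of Theorem~\ref{thm_spike} for $\eta_0=12^{-2q}$, and set
    \begin{align*}
        m_0:=\Big\lfloor c'd^q\Big/\binom{d+j}{j}\Big\rfloor=\Theta(n^{q-j}).
    \end{align*}
    If $c$ is small, then $N\leq(T-1)m_0$. We exclude two events.

    The first is that some stage ends within its first $m_0$ evaluations.
    Fix $t$, and condition on the seed and all random objects other than $(\bv_t,Y_t)$. This fixes the run before stage $t$.
    Continue for $m_0$ evaluations, answering all of them using $f_t$, which gives the same evaluation points as the simulation until stage $t$ ends.
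    Each answer is determined by the $\binom{d+j}{j}$ partial derivatives of $\ip{Y_t}{\bw^{\otimes q}}$ of order at most $j$.
    These are measurements of $Y_t$, and one of them uses the tensor $\bw^{\otimes q}$.
    A point that ends the stage has $\|\bw\|<3$ and $|\ip{\bv_t}{\bw}|\geq1/4$, and then $\|\Pi\bv_t^{\otimes q}\|_F>12^{-q}$.
    By Theorem~\ref{thm_spike}, the first event has probability at most $Te^{-c'd}$.

    The second is that an evaluation in some stage $t$ has $\|\bz-\bz_s\|\leq0.95K^\ell$ for some $s\in I_\ell$ on a leg $t'>t$.
    The points evaluated before stage $t'$ do not depend on $\bu_{t'}^*$.
    By Lemma~\ref{lem_hidden}, the second event has probability at most $CNT^2e^{-d/21}$.

    \emph{Step 3: comparison with the true run.}
    Suppose that $\cG$ holds and neither event occurs.
    Then all $N$ evaluations take place in stages $t\leq T-2$.
    Near a point evaluated in stage $t$, all terms on later legs are infinite, so $f=f_t^+$ there.
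    If the stage does not end, then $\psi=0$ in door $t$ near this point.
    Wherever it is finite, that door then exceeds trap $t$ by at least $6-4-0.9^2>\tau$. So it is inactive by \eqref{eq_sandwich}, and $f=f_t$ nearby.
    By induction, the simulated run is the true run.
    Since $\bz_S$ is on leg $T-1$, the output has $\|\bz-\bz_S\|>0.95$ and is not $\epsilon$-critical.

    We have $N\leq Td^q$ and $n\geq C\log\cT$. If $C$ is large, the two events therefore have total probability at most $\frac12e^{-cn}$, and $\Prob{\cG}\geq1/2$ by \eqref{eq_good}.
    So the success probability conditional on $\cG$ is at most $e^{-cn}$, and this bound holds for at least one objective in $\cG$.
\end{proof}

\begin{remark}
    For $q=2$, the hard objectives have $\|\nabla^2f\|=\bigO(\epsilon)$.
    On this class, the unconstrained problem needs only $\widetilde{\bigO}(n\cT)$ function values by Remark~\ref{rem_unconstrained}, while the problem on $\R^n_+$ needs $\Theta(n^2\cT)$.
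    So adding nonnegativity constraints multiplies the complexity by at least $n$, up to logarithmic factors.
\end{remark}

\begin{remark}
    The choice of criticality measure matters.
    For $q=2$, the hard saddle points lie where many bounds are active with zero multipliers, and Definition~\ref{def_crit} tests the curvature in all feasible directions there.
    We make no claim for conditions that test only the variables away from their bounds, as in \cite{OW21}.
    Nor do we make a claim for measures with a looser tolerance on the lower-order terms, such as the weak measure of \cite{CGT20} or constrained versions of the measure in \cite{CRnote}.
\end{remark}

\subsection{Problems with Low Effective Rank}
For $q\geq3$, Theorem~\ref{thm_lower} also determines how much random subspaces gain when the objective varies only in a fixed subspace.
The upper bound below is the usual random embedding argument (e.g.~\cite{CO22}).

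\begin{corollary} \label{cor_rank}
    Let $q\geq3$, $j=0$, $\cF=\R^n$ and $\kappa\leq3^{-(q+1)}$.
    Consider objectives satisfying Assumption~\ref{ass_smooth} of the form $f(\bx)=h(U^\top\bx)$, where $r$ is known and $U\in\R^{n\times r}$ is unknown with orthonormal columns.
    If $\cT\geq C$ and $C\log\cT\leq r\leq n$, the number of evaluations needed to find an $\epsilon$-critical point with probability at least $2/3$ is $\Theta(r^q\cT)$.
    This is achieved by interpolation in one Gaussian subspace with $p=16r$ columns.
\end{corollary}
\begin{proof}
    The lower bound is Theorem~\ref{thm_lower} in dimension $r$.
    For the upper bound, let $Q\in\R^{n\times p}$ have i.i.d.~$N(0,1/p)$ entries, so the same is true of $U^\top Q$.
    With probability at least $1-2e^{-r/2}$, the $r$ singular values of $U^\top Q$ lie in $[1/2,3/2]$ \cite[Theorem II.13]{DS01}.
    Then $\hat f(\hat\bs):=f(\bx_0+Q\hat\bs)$ satisfies Assumption~\ref{ass_smooth} with Lipschitz constant $(3/2)^{q+1}L$.
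    Every step $\bs$ has $U^\top\bs=U^\top Q\hat\bs'$ for some $\|\hat\bs'\|\leq2\|\bs\|$, so $\phi_f^\delta(\bx_0+Q\hat\bs)\leq\phi_{\hat f}^{2\delta}(\hat\bs)$.
    Applying Theorem~\ref{thm_upper} to $\hat f$ with tolerance $2^{-q}\epsilon$ gives an $\epsilon$-critical point of $f$, with $\delta=3^{-(q+1)}\epsilon/L$, in $\bigO(r^q\cT)$ evaluations.
\end{proof}

\section{Conclusion}
For criticality in the sense of Definition~\ref{def_crit}, small $\epsilon$ and $n\geq C\log(1/\epsilon)$, the evaluation complexity of DFO is $\Theta(n^2\epsilon^{-3})$ at second order with nonnegativity constraints, and $\Theta(n^q\epsilon^{-(q+1)})$ at each order $q\geq3$.
In these settings, any gain in order over full-space interpolation must come from extra structure in the problem, such as low effective rank.
The reliance on such structure observed in \cite{CRnote} for one second-order method can be avoided for unconstrained second-order problems, but it applies to every algorithm once bounds are present or the order is at least three.
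We have not determined the complexity for odd $q$ when the optimality radius may be arbitrarily small, or when $n$ is much smaller than $\log(1/\epsilon)$.

\end{document}
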